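# A Note on Centers and Exponents in Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Follow the Bregman Divergence Leader (FTBDL) describes the standard second-order online algorithms by two choices. Each new regularizer is centered at the origin or at the current weight, and the gradient correlation matrix is raised to the power 1/2 or 1. This paper lets both choices vary, with center $\theta w_t$ and exponent $b$, and finds exactly the pairs for which the Perceptron convergence theorem holds in every finite dimension. They form a checkerboard. For $0<b\le1$ the condition is $\theta\le1/2$, and for $1<b<2$ it reverses to $\theta\ge1/2$. Every center works at $b=0$ and $b=2$, and none works for $b>2$. Each excluded pair makes infinitely many mistakes on a finite separable set, however strong the initial regularization. We also determine the pairs with sublinear regret and, apart from two lines, those that remain convergent with kernels.**

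***Index Terms*—Dual averaging, FTBDL, mirror descent, mistake bounds, operator monotonicity.**

## I. Introduction

A basic test of an online classifier is that it should stop making mistakes on data separable with a margin. The Perceptron passes this test [2]. Adaptive algorithms change their metric as they learn, and for them the test is less straightforward.

He, Kwok, Zhu, and Liu [1] place the main adaptive algorithms in one framework, FTBDL. Two parameters account for most of the differences among them. One is the center of the regularizer added in round $t$, either $0$ or the weight $w_t$. The other is the power of the gradient correlation matrix, either $1/2$ or $1$. The four combinations give adaptive dual averaging (A-RDA), adaptive mirror descent (A-FOBOS) [3], the second-order Perceptron (SOP) [4], and the online Newton step (ONS) [5].

These algorithms are four points of a family with center $\theta w_t$, $0\le\theta\le1$, and exponent $b\ge0$. *Which members of this family learn?* We prove that, with suitable initial regularization, the test is passed in every finite dimension exactly on

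$$\mathcal C=\big([0,1]\times\{0,2\}\big)\cup\big([0,\tfrac12]\times(0,1]\big)\cup\big([\tfrac12,1]\times(1,2)\big).\tag{1}$$

Thus the advantage of dual averaging over mirror descent on unbounded domains is reversed for $1<b<2$. The midpoint $w_t/2$ is the only center that works for all $b\in[0,2]$. To our knowledge, no such classification has appeared.

Section II recalls earlier work. Section III defines the family and bounds its regret. Section IV gives the classification, Section V treats kernels, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=\langle x,Ax\rangle$, and $\preceq$ is the semidefinite order. The vectors $e_i$ form the standard basis. A subscript $1{:}T$ denotes a sum over rounds.

## II. Review

### A. FTBDL

On $\mathbb R^n$, the update of [1] is

$$w_{t+1}=\arg\min_w\sum_{\tau\le t}\big(B_{R_\tau}(w,v_\tau)+\eta\langle g_\tau,w\rangle\big),\tag{2}$$

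where $B_R$ is the Bregman divergence of $R$, $v_\tau$ is a center, and $g_\tau$ is a subgradient of the convex loss $\ell_\tau$ at $w_\tau$. The regret against $\mathring w$ is $\sum_{t\le T}(\ell_t(w_t)-\ell_t(\mathring w))$. We assume $\|g_t\|\le1$ throughout.

### B. Known Guarantees

McMahan [6] analyzes quadratic regularizers with general centers. Gupta, Koren, and Singer [7] treat exponents below one on bounded domains. Convergence on the segment $\theta=0$, $b\le1$ follows from the standard analysis of increasing regularizers [4], [8], [9]. Mirror descent can have linear regret on unbounded domains [10], and Fang *et al.* [11] repair it by mixing each iterate with the initial point.

For losses with a common minimizer, Cai *et al.* [12] obtain regret $O(n)$ by a self-normalized metric update. Other algorithms attain the optimal order $\sqrt n$ [13]–[15]. None of these belongs to the family studied here.

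Our upper bounds borrow two devices from [12]: a bounded trace potential, and an induction that keeps a quadratic potential small. Bounding squared margins by margins is taken from [9]. The reversal at $b=1$ is a finite-step form of the conditional negativity of Loewner matrices studied by Bhatia and Sano [16].

### C. Matrix Facts

We use three standard results for positive definite matrices [17], [18].

1. *Löwner–Heinz:* $A\preceq B$ implies $A^c\preceq B^c$ for $0\le c\le1$.
2. *Klein:* $\operatorname{Tr}F(A)\le\operatorname{Tr}F(B)+\operatorname{Tr}[F'(B)(A-B)]$ for differentiable concave $F$.
3. *Daleckii–Krein:* the derivative of $A\mapsto A^b$ at $\operatorname{diag}(\lambda_i)$ multiplies entry $(i,j)$ by $(\lambda_i^b-\lambda_j^b)/(\lambda_i-\lambda_j)$, read as $b\lambda_i^{b-1}$ when $\lambda_i=\lambda_j$.

We also use that $0\preceq Y\preceq\kappa Z$ and $Z\succ0$ imply $YZ^{-1}Y\preceq\kappa Y$.

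## III. A Two-Parameter Family

### A. The Algorithm

For $a>0$, let

$$A_t=aI+\sum_{\tau\le t}g_\tau g_\tau^\top,\qquad H_t=A_t^b,\qquad\Delta_t=H_t-H_{t-1}.\tag{3}$$

The term $aI$ is placed inside the power, as in [1, Secs. IV-B and V]. In (2), take $R_\tau(w)=\frac12\langle w,\Delta_\tau w\rangle$ and $v_\tau=\theta w_\tau$, together with an initial term $\frac12\|w\|_{H_0}^2$. An increment $\Delta_\tau$ may be indefinite when $b>1$, but the objective has Hessian $H_t\succ0$.

The stepsize only rescales the weights, so we set $\eta=1$ unless stated otherwise. With $x_t=-g_t$ and $z_t=H_tw_{t+1}$, the update is

$$z_t=z_{t-1}+\theta\Delta_tw_t+x_t,\qquad z_0=0.\tag{4}$$

For classification, we multiply each input by its label and use the Perceptron loss.

**Algorithm 1** FTBDL Perceptron with parameters $(\theta,b,a)$

1. Set $w=0$ and $A=aI$.
2. Receive $x$ with $\|x\|\le1$.
3. If $\langle w,x\rangle\le0$, count a mistake, put $A'=A+xx^\top$, and update $w\leftarrow\theta w+A'^{-b}((1-\theta)A^bw+x)$ and $A\leftarrow A'$.
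4. Return to step 2.

A sequence is *separable with margin* $\gamma>0$ if some unit vector $u$ satisfies $\langle u,x_t\rangle\ge\gamma$ for all $t$. In the analysis of Algorithm 1, only mistake rounds are indexed.

*Remark 1:* The pairs $(0,\frac12)$, $(1,\frac12)$, $(0,1)$, and $(1,1)$ give unprojected A-RDA, A-FOBOS, SOP, and ONS. SOP also includes the current input in its matrix, which does not change the sign of its prediction. The case $b=0$ is the Perceptron.

### B. The Energy

Call $E_t=\|w_{t+1}\|_{H_t}^2$ the *energy*. Within one round we drop the index and mark updated quantities by a prime. Put

$$\sigma=\langle w,x\rangle,\qquad\kappa=\|x\|^2_{A^{-1}},\qquad q=\|x\|^2_{H'^{-1}}.$$

Since $z'=H'w+r$ with $r=x-(1-\theta)\Delta w$, we have

$$E'=E+2\sigma+(2\theta-1)\langle w,\Delta w\rangle+\|r\|^2_{H'^{-1}}.\tag{5}$$

Note that $A\preceq A'\preceq(1+\kappa)A$. For $b\le1$, Löwner–Heinz gives

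$$0\preceq\Delta\preceq\kappa H,\tag{6}$$

and we define $D=\langle w,\Delta w\rangle$.

For $1<b\le2$, write $H=APA$ with $P=A^{b-2}$, and let $N=P-P'$ and $p=Aw$. Löwner–Heinz and inversion give

$$0\preceq N\preceq\kappa P'.\tag{7}$$

In this case define $D=\langle p,Np\rangle$. From $A'w=p+\sigma x$ we obtain

$$\Delta w=-A'Np+\sigma A'P'x+\langle x,Pp\rangle x,\tag{8}$$

$$\langle w,\Delta w\rangle=-D+2\sigma\langle x,P'p\rangle+\sigma^2\langle x,P'x\rangle.\tag{9}$$

In both cases $0\le D\le\kappa E$, and $D=0$ when $b\in\{0,2\}$.

These formulas explain the shape of $\mathcal C$. For an example on the decision boundary, the third term of (5) is $(2\theta-1)D$ when $b\le1$ and $(1-2\theta)D$ when $1<b\le2$. It is nonpositive on $\mathcal C$.

**Lemma 1.** Let $a\ge1$ and $\Lambda_T=q_{1:T}$. Then

$$\Lambda_T\le n\int_a^{a+T}s^{-b}ds,\qquad\kappa_{1:T}\le2n\ln(1+T/a),\qquad\sum_t\kappa_t^2\le2n/a.$$

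*Proof:* Apply Klein's inequality with $F'(s)=s^{-b}$ and telescope. The case $b=1$ gives the second bound, since $\|x\|^2_{A'^{-1}}=\kappa/(1+\kappa)\ge\kappa/2$. For the third, use $\kappa^2\le\|A^{-1}x\|^2=(1+\kappa)\operatorname{Tr}(A^{-1}-A'^{-1})$. ∎

### C. Theoretical Properties

Call $(\theta,b)$ *no-regret* if, for some $a,\eta>0$, the worst-case regret against each fixed competitor is $o(T)$.

**Proposition 1.** In every finite dimension, $(\theta,b)$ is no-regret if and only if $\theta<1/2$ and $0<b<1$. For these pairs and $a\ge4/(1-2\theta)$,

$$\mathrm{Regret}_T\le\frac{\|\mathring w\|^2_{H_T}}{2\eta(1-2\theta)}+\eta\Lambda_T=O(T^b+T^{1-b}).\tag{10}$$

See Appendix A. This locates the threshold between the failure in [10] and the guarantee for dual averaging.

On separable data the larger set $\mathcal C$ is available. Assume

$$a\ge12n\quad(b\le1),\qquad a\ge\frac{512n}{b-1}\quad(1<b\le2).\tag{11}$$

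**Proposition 2.** Let $(\theta,b)\in\mathcal C$ and assume (11). Suppose Algorithm 1 makes $M$ mistakes on a sequence separated by the unit vector $u$, and let $S=\sum_{t\le M}\langle u,x_t\rangle$. Then

$$S^2\le64(1+\Gamma)\Lambda_M(a+S)^b.\tag{12}$$

Here $\Gamma=0$ for $b\in\{0,2\}$, and otherwise $\Gamma=\min\{|2\theta-1|^{-1},\,2n\ln(1+M/a)\}$, with $0^{-1}=\infty$.

**Proposition 3.** Let $\theta=1$, $1<b\le2$, and $a=512n/(b-1)$. Suppose all losses have a common minimizer of norm at most $R$. With $\eta^2=(b-1)a^{2b-1}R^2/n$, the regret is at most $272nR/(b-1)$ for every $T$.

Both are proved in Appendix B. Proposition 3 shows that changing the exponent of A-FOBOS is enough to reach the order obtained in [12].

## IV. Classification of the Family

The following is our main result.

**Proposition 4.** Let $0\le\theta\le1$ and $b\ge0$.

1. If $(\theta,b)\in\mathcal C$ and (11) holds, Algorithm 1 makes finitely many mistakes on every sequence in $\mathbb R^n$ that is separable with margin $\gamma>0$. It makes at most $a/\gamma$ mistakes if $b=2$. The same bound holds if $\theta>\frac12$, $1<b<2$, and $a\ge512n/((b-1)(2\theta-1))$.
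2. If $(\theta,b)\notin\mathcal C$, there is $n_0=n_0(\theta,b)$ such that the following holds for all $n\ge n_0$ and **all** $a>0$. Some infinite sequence, drawn from a finite separable subset of the unit ball, makes Algorithm 1 err in every round.

TABLE I. Convergence in every finite dimension

| Exponent | $\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
|---|---|---|---|
| $b=0$ | yes | yes | yes |
| $0<b\le1$ | yes (A-RDA, SOP) | yes | **no** (A-FOBOS, ONS) |
| $1<b<2$ | **no** | yes | yes |
| $b=2$ | yes | yes | yes |
| $b>2$ | **no** | **no** | **no** |

The failures concern unprojected updates, so they are consistent with the bounded-domain guarantees of [1], [3], [5].

### A. Convergent Pairs

We have $S\ge\gamma M$. Let $b<2$. Either $S\le a$, or (12) and Lemma 1 give

$$(\gamma M)^{2-b}\le256(1+\Gamma)\Lambda_M=O\big(M^{\max\{1-b,0\}}\ln^2M\big).$$

In both cases $M$ is bounded.

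For $1<b\le2$, we have $\Lambda_M\le na^{1-b}/(b-1)$, so (12) also gives

$$\Big(\frac S{a+S}\Big)^2\le\frac{64(1+\Gamma)n}{(b-1)a}.$$

In the two cases singled out in part 1, the right side is at most $1/4$. Hence $S\le a$, which completes the proof of part 1.

### B. Divergent Pairs

Call $(\theta,b)$ *expansive* if one of the following holds:

- $b>2$;
- $\theta>\frac12$ and $b>0$;
- $\theta<\frac12$ and $b>1$.

Every pair outside $\mathcal C$ is expansive. A *state* is a pair $(z,A)$ with $A\succ0$, weight $w=A^{-b}z$, and energy $\langle z,w\rangle$. Our constructions use the separator $u=e_1+e_2$.

The first lemma gives a region of states from which mistakes can continue forever.

**Lemma 2.** For each expansive pair there are a dimension $d\ge6$, a vector $\bar z\in\mathbb R^d$ with $\langle u,\bar z\rangle>0$, a neighborhood $\mathcal K$ of $(\bar z,I)$, and $V_0\ge2$ with the following property. For each $V\ge V_0$ there is a finite subset $X$ of the unit ball on which $\langle u,\cdot\rangle>0$. From every state $(VLz,LA)$ with $(z,A)\in\mathcal K$ and $L\ge V_0$, some infinite sequence in $X$ consists entirely of mistakes.

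Some expansive pairs lie in $\mathcal C$. For them, part 1 shows that a large $a$ makes this region unreachable. Outside $\mathcal C$, one extra dimension suffices to reach it for every $a$.

**Lemma 3.** Let $(\theta,b)$ be expansive and $a>0$. If $(\theta,b)\notin\mathcal C$, let $n=d+1$. Otherwise let $n$ be sufficiently large in terms of $\theta,b,a$. Then Algorithm 1 errs in every round of some infinite sequence drawn from a finite separable subset of the unit ball of $\mathbb R^n$.

The proofs are in Appendices C and D. Lemma 3 gives part 2 with $n_0=d+1$, because a sequence can be embedded in any larger dimension.

## V. Kernelization

The polynomial interpolation argument of [1, Prop. 15] applies to every power. If $X_t=[x_1,\dots,x_t]$ and $G_t=X_t^\top X_t$, it gives $A_t^cX_t=X_t(aI+G_t)^c$ for all real $c$. Hence $w_{t+1}=X_t\alpha_t$, where

$$\alpha_t=\theta\binom{\alpha_{t-1}}{0}+(aI+G_t)^{-b}\binom{(1-\theta)(aI+G_{t-1})^b\alpha_{t-1}}{1}.$$

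Every member of the family can therefore be run with a kernel. Fewer members still converge.

**Proposition 5.** Let $b>0$, $b\ne1$, and $\theta\ne\frac12$. Consider sequences in the unit ball of an infinite-dimensional Hilbert space. Some $a>0$ gives finitely many mistakes on all separable sequences if and only if $\theta<\frac12$ and $b<1$. In that case, any fixed $a\ge4/(1-2\theta)$ gives $M=O(\gamma^{-(2-b)/(1-b)})$.

*Proof:* The excluded pairs are expansive, so Lemma 3 applies to each $a$.

For the other pairs, apply the inequality in (10) to the linear losses $-\langle w,x_t\rangle$, with $\eta=1$ and $\mathring w=cu$ for a unit separator $u$. The learner's losses are nonnegative and $\Lambda_M\le Ma^{-b}$. Jensen's inequality gives $\|u\|^2_{H_M}\le(a+S)^b$. Optimizing over $c$ yields

$$(1-2\theta)S^2\le2M(1+S/a)^b.$$

The claim follows from $S\ge\gamma M$. ∎

In particular, the kernelized A-RDA of [1] makes $O(\gamma^{-3})$ mistakes under the Perceptron loss. Its mirror descent counterpart can make infinitely many.

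## VI. Conclusion

The center and the exponent of FTBDL must be chosen together. Sublinear regret holds exactly on $[0,\frac12)\times(0,1)$, and convergence on separable data in all finite dimensions holds exactly on $\mathcal C$. We have not determined the smallest dimension in which each excluded pair fails. The kernel classification on the lines $\theta=\frac12$ and $b=1$ also remains incomplete.

## Appendix

### A. Proof of Proposition 1

For $b\le1$, (6) gives $\|\Delta w\|^2_{H'^{-1}}\le\kappa D$. By (5),

$$E'\le E+2\sigma-(1-2\theta)D+2\kappa D+2q.\tag{13}$$

For any $u$, (4) and Cauchy–Schwarz give

$$\sum_{t\le T}\langle u,x_t\rangle=\langle u,z_T\rangle-\theta\sum_{t\le T}\langle u,\Delta_tw_t\rangle\le\|u\|_{H_T}\big(\sqrt{E_T}+\theta\sqrt{D_{1:T}}\big).\tag{14}$$

Let $\delta=1-2\theta>0$. Since $2\kappa\le2/a\le\delta/2$, summing (13) gives

$$-\sigma_{1:T}\le\Lambda_T-\tfrac12E_T-\tfrac\delta4D_{1:T}.$$

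Add (14) and maximize over $E_T$ and $D_{1:T}$. The linearized regret against $u$ is at most $\Lambda_T+(\frac12+\theta^2/\delta)\|u\|^2_{H_T}$, and $\frac12+\theta^2/\delta\le1/(2\delta)$. Rescaling by $\eta$ proves (10).

For the converse, use losses $-x_tw$ on a line, with $x_t=\pm1$.

- If $b=0$, alternating signs give linear regret against $0$.
- If $b>1$, take $x_t=1$. Then $w_t\le\sum_{s\ge1}(a+s)^{-b}$, so a larger fixed competitor gives linear regret.
- If $b=1$ and $\theta<1$, the same sequence gives $w_t\le1/(1-\theta)$ by induction, with the same conclusion.

It remains to treat $\theta\ge\frac12$ and $0<b\le1$. Here

$$z_t=\mu_t\sum_{s\le t}\frac{x_s}{\mu_s},\qquad\mu_t=\prod_{s\le t}\Big(1+\frac{\theta\Delta_s}{H_{s-1}}\Big)\sim ct^{\theta b}$$

for some $c>0$. Present $+1$ for $T$ rounds, and then $-1$ until the first time $T'$ with $z_{T'}\le0$. The ratio $T'/T$ tends to $2^{1/(1-\theta b)}>2$, or to infinity if $\theta b=1$. Since $|z_{T'}|\le1$, (5) gives $2\sigma_{1:T'}\le E_{T'}\le a^{-b}$. The regret against $-1$ is therefore at least $T'-2T-a^{-b}/2=\Omega(T')$. ∎

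### B. Proofs of Propositions 2 and 3

*1) One round.* Let $(\theta,b)\in\mathcal C$ and $\sigma\le0$. If $b>1$, assume also that $a^{b-2}E\le1/36$. We claim

$$E'+|2\theta-1|D+|\sigma|\le(1+3\kappa^2)E+5q.\tag{15}$$

For $b\le1$ this follows from (13).

For $b>1$, we have $P'\preceq P\preceq a^{b-2}I$, $\|p\|_P^2=E$, and $|\sigma|\le a^{-b/2}\sqrt E$. Hence each of

$$|\langle x,Pp\rangle|,\qquad|\langle x,P'p\rangle|,\qquad|\sigma|\langle x,P'x\rangle$$

is at most $1/6$. By (9), $|\langle w,\Delta w\rangle+D|\le|\sigma|/2$. By (7), (8), and $H'=A'P'A'$,

$$\|r\|_{H'^{-1}}\le\tfrac76\sqrt q+\sqrt{\kappa D}+\sqrt{|\sigma|/6}.$$

The square is at most $5q+3\kappa^2E+|\sigma|/2$. Substituting into (5) proves (15).

*2) Summation.* Allow an initial energy $E_0$. Lemma 1 and (11) give $3\sum\kappa_t^2\le\frac12$. Summing (15) over prefixes yields

$$\max_{t\le M}E_t\le2E_0+10\Lambda_M,\qquad|2\theta-1|D_{1:M}+\sum_{t\le M}|\sigma_t|\le2E_0+10\Lambda_M.\tag{16}$$

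For $b>1$, put $\bar\Lambda=na^{1-b}/(b-1)\ge\Lambda_M$. If $E_0\le\bar\Lambda$, then (16) gives $a^{b-2}E_M\le12/512<1/36$. The extra assumption in step 1 thus holds in every round by induction.

For Proposition 3, let $\mathring w$ be the common minimizer. When $\theta=1$, the vectors $(w_t-\mathring w)/\eta$ obey the same recursion, with $\sigma_t\le0$ and $E_0\le\bar\Lambda$. The regret is at most $\eta\sum|\sigma_t|\le12\eta\bar\Lambda\le272nR/(b-1)$.

*3) Progress.* For Proposition 2, we have $E_0=0$. Write $\Lambda=\Lambda_M$, $W=a+S$, and $m_t=\langle u,x_t\rangle\in[0,1]$. By (16), Lemma 1, and $D\le\kappa E$, we have $D_{1:M}\le10\Gamma\Lambda$.

Also $\|A_tu\|\le a+m_{1:t}\le W$. Jensen's inequality then gives $\|A_t^cu\|\le W^c$ for $0\le c\le1$. For $b\le1$, (12) now follows from (14).

For $b>1$, substitute (8) into (4), pair with $u$, and sum. Cauchy–Schwarz gives

$$\tfrac56S\le W^{b/2}\sqrt{E_M}+\Big(\sum_t\|A_tu\|^2_{N_t}\Big)^{1/2}\sqrt{D_{1:M}}+W^{b-1}\sum_t|\sigma_t|.$$

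Since $A'u=Au+mx$,

$$\|A'u\|_N^2=\|Au+mx\|_P^2-\|u\|^2_{H'}\le\|u\|_H^2-\|u\|^2_{H'}+3mW^{b-1}.$$

These terms sum to at most $a^b+3SW^{b-1}\le3W^b$. Using (16) and $10\Lambda W^{b-2}\le1/36$, we obtain

$$\tfrac56S\le\sqrt{10\Lambda W^b}\,\big(\tfrac76+\sqrt{3\Gamma}\big).$$

Squaring proves (12), since $\frac{36}{25}\cdot10\cdot(\frac{49}{36}+3)<64$. ∎

### C. Proof of Lemma 2

Call $x$ *legal* at a state if $\|x\|\le1$, $\langle u,x\rangle\ge0$, and $\langle w,x\rangle<0$. We first work with two continuous motions, each driven by a constant vector $x$:

- a *shift*, with $\dot z=x$ and $\dot A=0$;
- a *stretch*, with $\dot z=\theta\dot Hw$ and $\dot A=xx^\top$.

During a stretch, $\dot E=(2\theta-1)\langle w,\dot Hw\rangle$.

A *program* is a finite list of motions with prescribed vectors and durations. It is legal from a state if each vector is legal throughout its closed time interval. Legality persists under small changes of the initial state. The final state depends continuously on the initial state, and the increment of $A$ does not depend on it.

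*1) Shifts.* We show the following in dimension at least three.

**(S)** Suppose $w\notin\mathbb Ru$, $\langle u,z'\rangle\ge\langle u,z\rangle$, and $(z',A)$ has no more energy than $(z,A)$. Then legal programs of shifts from $(z,A)$ end arbitrarily near $(z',A)$.

Use coordinates orthonormal for the inner product given by $A^{-b}$. Choose them so that $\langle u,\cdot\rangle$ is a positive multiple of the first coordinate. Write $z=(h,v)$, where $v\ne0$ by assumption.

The permitted targets form a convex set with nonempty interior. We may therefore assume $h'>h$, $E'<E$, and $v'\ne0$. Interpolate $h(s)$ and $E(s)$ linearly. The function $E(s)-h(s)^2$ is concave and positive at both ends, hence positive throughout.

The unit sphere of the $v$-space is connected. So there is a smooth path from $v$ to $v'$ with $\|v(s)\|^2=E(s)-h(s)^2$. Along the resulting path, $\langle u,\dot z\rangle>0$ and $\langle w,\dot z\rangle=\dot E/2<0$. A sufficiently fine inscribed polygon proves (S).

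*2) Gain in a plane.* Suppose $b\le2$. At $J=\operatorname{diag}(1,K)$ with $K>1$, a stretch along $x=(1,1)/\sqrt2$ has

$$\dot H=\frac12\begin{pmatrix}b&\frac{K^b-1}{K-1}\\[2pt]\frac{K^b-1}{K-1}&bK^{b-1}\end{pmatrix}.$$

This matrix has a positive eigenvalue for $b>0$. For $b>1$ and large $K$, it also has a negative one. For an expansive pair we can thus choose $K$ and a weight $y$ with $(2\theta-1)\langle y,\dot Hy\rangle>0$. After a perturbation and a sign change if needed, $\langle y,x\rangle<0$.

Starting from any positive multiple of $y$, a fixed short stretch is then legal. It takes $J$ to some $J'$ and multiplies the energy by a fixed $\beta>1$. Choose $\rho\ge2$ with $J'\preceq\rho I$, and an integer $k\ge2$ with

$$\beta^k>\rho^{2-b}.\tag{17}$$

If $b>2$, omit this stretch and take $J=J'=I$, $\beta=1$, and $\rho=k=2$. Then (17) holds again.

*3) A cycle.* Let $d=2k+2$, and group coordinates $3,\dots,d$ into $k$ planes. The matrix $A$ will remain block diagonal, with blocks given by $e_1$, $e_2$, and these planes.

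For small $\epsilon>0$, let $\bar z=e_3+\epsilon u/2$, and let $\mathcal Z$ be the closed ball of radius $\epsilon/2$ around it. Start from $(z,I)$ with $z\in\mathcal Z$. The energy is $1+O(\epsilon)$. We maintain the inequality $\langle u,z\rangle\le2\epsilon$, which holds initially.

We can raise any one eigenvalue as follows. Let its unit eigenvector $e$ be $e_1$, $e_2$, or a vector in one of the planes. In these three cases put, respectively,

$$o=3e_2-e_1,\qquad o=3e_1-e_2,\qquad o=u-e.$$

Then $\langle u,o\rangle=2$ and $\langle e,o\rangle=-1$. Use (S) to move to $\epsilon o+f$, where $f$ lies in a plane not containing $e$ and preserves the energy. Now stretch along $e$.

Raising the eigenvalue from $\lambda$ to $\lambda'$ multiplies the negative coordinate $\langle e,z\rangle$ by $(\lambda'/\lambda)^{\theta b}$ and leaves the orthogonal components unchanged. The stretch is legal and does not increase $\langle u,z\rangle$. It changes the energy by $O(\epsilon^2)$.

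Treat the planes in turn:

1. Raise the matrix of the plane from $I$ to $J$.
2. Shift at constant energy to $\epsilon u+cJ^by$, with $c>0$ and $y$ in that plane, and perform the stretch of step 2. This is omitted if $b>2$.
3. Raise both eigenvalues of $J'$ to $\rho$.

Finally, raise the eigenvalues of $e_1$ and $e_2$ to $\rho$. Now $A=\rho I$ and the energy is $\beta^k+O(\epsilon)$. For small $\epsilon$, (17) shows that this exceeds the energy of $(\rho\bar z,\rho I)$. Since $\langle u,\rho\bar z\rangle\ge2\epsilon$, a last use of (S) leads to that state.

Each use of (S) is permitted because $z$ has a nonzero component in the planes. Choose their accuracies in reverse order. We obtain a legal program ending with $z\in\rho\operatorname{int}\mathcal Z$ and with $A=\rho I$ exactly.

By compactness, finitely many such programs suffice for all initial states in

$$\mathcal K=\mathcal Z\times\{A:\|A-I\|\le\delta\}$$

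when $\delta>0$ is small. More precisely, $\mathcal K$ is covered by finitely many compact pieces. On each piece, one program is legal and ends with $z\in\rho\operatorname{int}\mathcal Z$. Its final matrix is $A+(\rho-1)I$, which lies within $\delta<\rho\delta$ of $\rho I$. Every program therefore ends in $\rho\operatorname{int}\mathcal K$.

*4) Discretization.* For a motion with vector $x$ and duration $s$, put $\tilde x=(1-2/V)x+u/V$. Then $\|\tilde x\|\le1$ and $\langle u,\tilde x\rangle\ge2/V$. Replace a stretch by $\lfloor Ls\rfloor$ copies of $\tilde x$. Replace a shift by $\lfloor V^3Ls\rfloor$ copies of $\tilde x/V^2$. These examples form a finite set $X$ independent of $L$.

In the variables $\hat z=z/(VL)$ and $\hat A=A/L$, an update with example $\xi$ reads

$$\hat A'=\hat A+\frac{\xi\xi^\top}L,\qquad\hat z'=\hat z+\theta(\hat A'^b-\hat A^b)\hat A^{-b}\hat z+\frac\xi{VL}.$$

This is an Euler step for the corresponding motion, of length $1/L$ or $1/(V^3L)$, with an error $O(1/V+1/L)$ in the vector field. The fields are smooth near the compact family of trajectories. By Grönwall's inequality, the discrete paths stay uniformly within $O(1/V+1/L)$ of those trajectories.

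For $V,L\ge V_0$ with $V_0$ large, every example is therefore a mistake, and the normalized final state lies in $\rho\mathcal K$. Replace $L$ by $\rho L$ and repeat forever. ∎

### D. Proof of Lemma 3

Call a state *attainable* if it is a limit of states reached from $(0,aI)$ by finitely many mistakes, each with $\langle u,x\rangle>0$. The attainable set is closed and invariant under orthogonal maps fixing $u$. It contains $(e_3,aI+e_3e_3^\top)$, whose energy is $E_1=(a+1)^{-b}$.

By continuity, an update with a legal vector preserves attainability. So does (S): replace a shift of duration $s$ by $j$ copies of $sx/j$ and let $j\to\infty$.

We may also update with a unit $x\in u^\perp$ when $0\ne z\in u^\perp$ and $\langle w,x\rangle=0$. Indeed, for small $s>0$, (S) allows a move to $(1-s)z-sx$, where $x$ is legal. Then let $s\to0$.

*1) Accumulating energy.* We claim that for every $E_*$ there is an attainable state with $z\in u^\perp$, energy at least $E_*$, and $A$ diagonal with its first $d$ entries at most $a+2$. For pairs outside $\mathcal C$, this holds with $n=d+1$. For any pair, it holds if $n$ is large in terms of $a$ and $E_*$.

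An *orthogonal step* along $x\in u^\perp$ first shifts within $u^\perp$, at constant energy, to make $w\perp x$. It then presents $x$. If $x$ is an eigenvector, then $\Delta w=0$, and (5) gives $E'=E+q$.

One such step along each of $e_{d+1},\dots,e_n$ produces energy $(n-d+1)E_1$. This proves the claim for large $n$.

Now let $(\theta,b)\notin\mathcal C$, and work in the plane spanned by $e_3,e_n$. By rotation invariance, it suffices to keep the smaller eigenvalue in this plane at most $a+2$. After $j$ orthogonal steps along $e_n$, the matrix in the plane is $A=\operatorname{diag}(a+1,K)$, with $K=a+j$. The energy is $E_1+\sum_{i\le j}(a+i)^{-b}$.

*Case $b\le1$.* This energy is already unbounded.

*Case $1<b<2$ and $\theta<\frac12$.* Let $y=(\sqrt{1-1/K},K^{-1/2})$, and take repeated orthogonal steps along a unit $x\perp y$. Put $A_i=A+ixx^\top$ and

$$\phi_i=\langle y,A_i^by\rangle=\langle Ay,A_i^{b-2}Ay\rangle.$$

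The smaller eigenvalue of $A_i$ is at most $\langle y,Ay\rangle\le a+2$. Also $\phi_0\ge K^{b-1}$. Since $A_i^{-1}\to yy^\top/\langle y,Ay\rangle$, we have $\phi_i\to\langle y,Ay\rangle^b\le(a+2)^b$.

By (7), the ratio $\nu_i=\phi_{i+1}/\phi_i$ lies in $[a/(a+1),1]$. The weight before each update is a multiple of $y$. By (5), the update multiplies the energy by at least

$$1+(1-2\theta)(1-\nu_i)\ge1+\frac{(1-2\theta)a}{a+1}\ln\frac1{\nu_i}.$$

After $i$ steps the energy is at least $E_1\frac{(1-2\theta)a}{a+1}\ln(\phi_0/\phi_i)$. This is arbitrarily large when $K$, and then $i$, is large.

*Case $b>2$.* We make one more update, with $x=\pm(1,1)/\sqrt2$ and the sign chosen to be legal. The new eigenvalues satisfy $\lambda'\le a+2$ and $K'\sim K$ as $K\to\infty$. Their respective unit eigenvectors $f,f'$ satisfy

$$|\langle f,e_n\rangle|=|\langle f',e_3\rangle|\sim1/(2K).$$

Recall that $z'=(1-\theta)z+\theta H'w+x$.

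- If $\theta<1$, first shift to $z=\sqrt{E_1}K^{b/2}e_n$. Then $|\langle f,z'\rangle|=\Omega(K^{b/2-1})$.
- If $\theta=1$, first shift to $z=e_3$. Then $|\langle f',z'\rangle|=\Omega(K^{b-1})$.

In either case $E'=\Omega(K^{b-2})$, which proves the claim.

*2) Reaching the region of Lemma 2.* Fix $V\ge V_0$ with $V\langle u,\bar z\rangle\ge4$, and let $L_0=\max\{V_0,a+2\}$. Take a state from step 1, and let $A^\circ$ be its last diagonal block of size $n-d$. Choose $L\in[L_0,L_0+1]$ outside the spectrum of $A^\circ$.

Raise each of the first $d$ diagonal entries to $L$, using at most $\lceil L\rceil$ examples $\xi e_i$ with $0<\xi\le1$. Let $j$ count those already presented along $e_1$ or $e_2$. We maintain $\langle u,z\rangle\le j$.

Before presenting $\xi e_i$, shift at constant energy to $o+ce_l$, where $l\in\{3,4\}\setminus\{i\}$ and

$$o=\begin{cases}-e_i+(j+1)e_{3-i},&i\le2,\\-e_i+je_1,&i\ge3.\end{cases}$$

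Here $\langle u,o\rangle=j$, and the $i$th coordinate equals $-1$, so the example is legal. The update changes only that coordinate of $z$ and increases it by at most one. It loses at most $a^{-b}$ energy.

The number of updates and the vectors $o$ are bounded independently of $n$, $A^\circ$, and $E_*$. Thus we can fix $E_*$ so large that $c\ne0$ throughout and the final energy exceeds $V^2L^{2-b}\|\bar z\|^2$. At the end,

$$\langle u,z\rangle\le2\lceil L\rceil\le4L\le\langle u,VL\bar z\rangle.$$

By (S), the state $\big((VL\bar z,0),\,LI_d\oplus A^\circ\big)$ is attainable.

*3) Passing to an actual sequence.* Take a finite sequence of mistakes, all with $\langle u,x\rangle>0$, that ends sufficiently near this state. Since $L$ is not an eigenvalue of $A^\circ$, the final matrix has a $d$-dimensional invariant subspace $U$ close to $\mathbb R^d$. Choose an orthogonal map $O$ close to the identity with $O\mathbb R^d=U$.

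Examples in $U$ preserve its invariance. Their predictions, and the evolution of the state restricted to $U$, depend only on that restriction. Pulled back by $O$, the restricted state lies in the region of Lemma 2. Hence an infinite sequence of mistakes in $OX$ follows.

Since $X$ is finite and $O$ is close to the identity, $\langle u,\cdot\rangle$ remains positive on $OX$. Together with the finite initial sequence, this gives the required finite separable set. ∎
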